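\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{The Rank of Shortest Path Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how small the rank of a \emph{shortest path covariance matrix} can be. This is a positive semidefinite matrix $\bS$, indexed by the nodes of a graph, whose entries depend only on graph distance. On paths and cycles these are the Toeplitz and circulant covariance matrices, and low-rank examples are plentiful at every size.

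We show that paths and cycles are essentially alone in this. On any other connected graph of diameter $D\ge 3$, either $\bS$ belongs to an explicit two-parameter family of rank at most two, or its rank $r$ satisfies $D\le 3r-4$. There is exactly one exceptional graph, which has ten nodes. The bound is attained for every $r\ge3$. It extends Godsil's diameter bound for distance-regular graphs to graphs with no regularity at all.

We also show that the graph has $2^{O(r)}$ nodes, give tight bounds for trees and bipartite graphs, and prove a version for nearly low-rank matrices. As a consequence, on these graphs a rank-$r$ shortest path covariance matrix can be estimated from $O(\sqrt r)$ entries of each of $\tilde O(r^2/\epsilon^2)$ samples, with no dependence on the size or diameter of the graph.
\end{abstract}

\section{Introduction}
Low rank and stationarity are two standard assumptions that make a large covariance matrix cheaper to estimate, and on a line they combine well. A sum of a few sinusoids with independent uniform phases has a covariance matrix that is both Toeplitz and low-rank, however many times the signal is measured. Several estimation algorithms exploit this \cite{ELMM20,LLMM20}. We study whether the two assumptions remain compatible when the line is replaced by a network.

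\subsection{Low-Rank Shortest Path Covariance Matrices}
Maity and Musco \cite{MM20} study the following analog of Toeplitz structure.

\begin{definition}[Shortest Path Covariance Matrix]
Let $G$ be a connected unweighted graph with $d$ nodes and diameter $D$. A shortest path covariance matrix on $G$ is a positive semidefinite $\bS\in\R^{d\times d}$ of the form $\bS_{u,v}=a_{\dist(u,v)}$ for some numbers $a_0,\ldots,a_D$.
\end{definition}

They estimate such a matrix of rank $r$ by reading $O(\sqrt D)$ entries from each of $\tilde O(r^2/\epsilon^2)$ Gaussian samples. In this guarantee $r$ and $D$ appear as unrelated parameters. Our question is whether they really are: \emph{which graphs carry a shortest path covariance matrix of small rank?} There is one trivial source of examples.

\begin{definition}[Parity Matrix]
A parity matrix on $G$ is a matrix $\alpha\bv 1\bv 1^T+\beta\boldsymbol\chi\boldsymbol\chi^T$ with $\alpha,\beta\ge0$. Here $\boldsymbol\chi$ is the $\pm1$ vector of the bipartition if $G$ is bipartite, and $\boldsymbol\chi=\bv 0$ otherwise.
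\end{definition}

We call $G$ \emph{branching} if it is connected, has diameter at least $3$, and is neither a path nor a cycle.

\subsection{Rank and Diameter in Algebraic Graph Theory}
The closest earlier work concerns distance-regular graphs. In such a graph, the projection onto any adjacency eigenspace is a shortest path covariance matrix. Godsil \cite{God88} proved that if the degree is at least $3$, an eigenvalue of multiplicity $r\ge3$ forces $D\le 3r-4$. Hiraki and Koolen \cite{HK02} later showed that this is far from tight for distance-regular graphs; see \cite[Section 14.2]{DKT16}. These arguments use intersection numbers, which a general graph does not have. C\'amara, van Dam, Koolen and Park \cite{CDKP13} extend Godsil's companion bound on the degree to $2$-walk-regular graphs, but do not obtain a diameter bound.

For arbitrary graphs, the relation between rank and diameter has been studied for particular functions of the distance. For example, only finitely many connected graphs have a distance matrix of a given rank \cite{DGMP22}. In spatial statistics, it is known that branching restricts which functions of the distance are valid covariances \cite{AMR20}. We know of no earlier result relating rank to diameter when both the graph and the function are arbitrary.

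\subsection{Our Contributions}
We determine the largest possible diameter for every rank. Let $X$ be the ten-node graph formed from two pentagons that share an edge by attaching a leaf, in each pentagon, to the node opposite that edge.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\bS$ be a rank-$r$ shortest path covariance matrix on a branching graph $G$. If $\bS$ is not a parity matrix, then
\[
D\le 3r-4,
\]
unless $G=X$ and $r=3$, in which case $D=6$. In all cases $d\le 2^{7r}$.

The exception occurs, and for every $r\ge3$ there is an example with $D=3r-4$.
\end{theorem}

So Godsil's inequality needs no regularity, and although it is loose in its original setting, it is exact in this one. The bound on $d$ is tight up to the constant in the exponent, since the Gram matrix of $\{\pm1\}^r$ is a shortest path covariance matrix on the hypercube. The networks motivating \cite{MM20} include river systems and grids, and for these we can say more.

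\begin{theorem}[Trees and Bipartite Graphs]\label{thm:bip}
In the setting of Theorem \ref{thm:main}, $D\le 2r-4$ if $G$ is a tree, and $D\le 2r-1$ if $G$ is bipartite. The first bound is attained for every $r\ge4$, and the second for every even $r\ge4$.
\end{theorem}

The phenomenon does not depend on the rank being exactly small. Write $\lambda_j(\bS)$ for the $j$th largest eigenvalue and $\|\cdot\|_{\max}$ for the largest absolute entry.

\begin{theorem}[Near Low-Rank Matrices]\label{thm:robust}
Let $\bS$ be any shortest path covariance matrix on a branching graph, and let $r\ge1$ be an integer with $D\ge 8r+2$. Then $\lambda_{r+1}(\bS)\ge (a_0-a_2)/1152$, and some parity matrix $\bv P$ satisfies
\[
\|\bS-\bv P\|_{\max}\le 1440\,D^2\,\lambda_{r+1}(\bS).
\]
\end{theorem}

For estimation, Theorem \ref{thm:main} lets us replace $D$ by $r$ throughout the guarantee of \cite{MM20} on every branching graph. When $D>3r-3$, two entries per sample are enough (Corollary \ref{cor:est}).

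\subsection{Our Techniques}
We view $\bS$ as the Gram matrix of vectors attached to the nodes. Our starting point is Godsil's observation that if a shortest path can be extended in two ways, then the vectors along it are linearly independent. Low rank therefore forces long shortest paths to extend uniquely.

The main work is to describe general graphs with this property. If the diameter is large, the shortest paths between two farthest nodes form parallel \emph{strands}, which can be joined by \emph{rungs} only near the middle. This already gives $D\le4r-6$. The last rung closes an odd cycle that has no shortcuts. The antisymmetric part of this cycle is orthogonal to both ends of the strands, and counting dimensions gives $D\le 3r-3$. (Counting dimensions on a symmetric subgraph is in the spirit of Terwilliger's tree bound \cite{Ter82}.) If equality holds, a Fourier argument shows that the cycle is a pentagon, and a second computation leaves only the graph $X$.

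\section{Background and Problem Formulation}

\subsection{Notation and Technical Tools}
A \emph{geodesic} is a shortest path, and its length is its number of edges. For $\bS$ of rank $r$, we fix vectors $\phi(v)\in\R^r$ with $\ip{\phi(u)}{\phi(v)}=a_{\dist(u,v)}$. Any two geodesics of the same length have the same Gram matrix. We set
\[
\gamma=a_0-a_2 ,
\]
so that $\|\phi(u)-\phi(v)\|^2=2\gamma$ whenever $\dist(u,v)=2$. The triangle inequality gives
\begin{equation}\label{eq:gamma}
0\le\gamma\le 4(a_0-a_1).
\end{equation}
A \emph{paw} is a triangle with one pendant edge.

\begin{fact}[Paw-Free Graphs \cite{Ola88}]\label{fact:paw}
A connected graph with no induced paw is triangle-free or complete multipartite.
\end{fact}

The quantity $\gamma$ controls the distance from $\bS$ to the parity matrices.

\begin{lemma}\label{lem:parity}
If $D\ge3$, some parity matrix $\bv P$ has $\|\bS-\bv P\|_{\max}\le\frac54D^2\gamma$. In particular, $\gamma>0$ unless $\bS$ is a parity matrix.
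\end{lemma}
\begin{proof}
Take a geodesic $v_0,\ldots,v_D$ and let $\bv y_n=\phi(v_{n+2})-\phi(v_n)$. By Cauchy--Schwarz,
\[
|2a_n-a_{n+2}-a_{|n-2|}|=|\ip{\bv y_0}{\bv y_n}|\le2\gamma .
\]
Induction from $n=0,1$ gives $|a_{n+2}-a_n|\le(n+1)\gamma$. Summing, $|a_\ell-a_{\ell\bmod 2}|\le \ell^2\gamma/4$ for all $\ell\le D$. If $G$ is bipartite, we take $\alpha=(a_0+a_1)/2$ and $\beta=(a_0-a_1)/2$.

Otherwise, we claim that the ends of some edge are joined by at most $D$ jumps, each between nodes at distance exactly $2$. If $G$ has a triangle, it has an induced paw by Fact \ref{fact:paw}, and two jumps through the leaf of the paw suffice. If it has none, we jump around a shortest odd cycle, whose length is at most $2D+1$. The claim gives $a_0-a_1\le D^2\gamma$, and we take $\bv P=a_0\bv 1\bv 1^T$.
\end{proof}

\subsection{Covariance Estimation}
In the estimation problem we know $G$ and receive independent samples from $\mathcal N(\bv 0,\bS)$. We must output $\tilde\bS$ with $\|\tilde\bS-\bS\|_2\le\epsilon\|\bS\|_2$ with probability at least $1-\delta$, where $\epsilon,\delta\in(0,1/2)$. The number of samples is the \emph{vector sample complexity} (VSC). The same entries are read in every sample, and their number is the \emph{entry sample complexity} (ESC).

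\begin{fact}[Graph Sparse Rulers \cite{MM20}]\label{fact:mm}
A shortest path covariance matrix of rank at most $r$ can be estimated with ESC $O(\sqrt D)$ and VSC $O(r^2\log(D/\delta)/\epsilon^2)$.
\end{fact}

\section{Main Results}
Throughout this section $G$ is branching. We first relate the rank to a graph parameter $m$, and then describe the graphs in which $m$ is small compared to $D$.

\subsection{Forks}
\begin{definition}
A fork of length $\ell$ is a geodesic $v_0,\ldots,v_\ell$ together with two distinct nodes $u,u'$ such that $v_0,\ldots,v_\ell,u$ and $v_0,\ldots,v_\ell,u'$ are both geodesics. We let $m\ge1$ be one more than the largest length of a fork in $G$.
\end{definition}
By definition,
\begin{equation}\label{eq:F}
\text{if $\dist(u,v)\ge m$, then at most one neighbor of $v$ is farther from $u$ than $v$ is.}
\end{equation}
The next lemma is a quantitative form of Godsil's observation.

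\begin{lemma}\label{lem:indep}
Suppose $\gamma>0$, and let $w_0,\ldots,w_j$ be a geodesic with $j\le m$. The squared distance from $\phi(w_j)$ to the span of $\phi(w_0),\ldots,\phi(w_{j-1})$ is at least $\gamma/8$. Hence the vectors on any geodesic of length at most $m$ are linearly independent, and $m\le r-1$.
\end{lemma}
\begin{proof}
Take a fork $v_0,\ldots,v_{m-1};u,u'$ and let $\bv z=\phi(u)-\phi(u')$. Then $\bv z$ is orthogonal to every $\phi(v_i)$. Let $c=a_0-a_{\dist(u,u')}$. Since $\dist(u,u')\in\{1,2\}$, we have $c\ge\gamma/4$ by \eqref{eq:gamma}. Also $\ip{\phi(u)}{\bv z}=c$ and $\|\bv z\|^2=2c$. So the squared distance from $\phi(u)$ to the span of the $\phi(v_i)$ is at least $c/2\ge\gamma/8$. Finally, $w_0,\ldots,w_j$ has the same Gram matrix as the last $j+1$ nodes of $v_0,\ldots,v_{m-1},u$.
\end{proof}

Paths and cycles are excluded through the following lemma.

\begin{lemma}\label{lem:bare}
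No geodesic has $m$ consecutive interior nodes of degree $2$.
\end{lemma}
\begin{proof}
Call a geodesic $v_0,\ldots,v_{m+1}$ \emph{bare} if $v_1,\ldots,v_m$ have degree $2$. Given one, let $w\ne v_m$ be a neighbor of $v_{m+1}$. A path from $v_1$ to $w$ either runs through $v_2,\ldots,v_{m+1}$ or first steps to $v_0$, and $\dist(v_0,w)\ge m$. So $\dist(v_1,w)=m+1$. By \eqref{eq:F} there is at most one such $w$, and if it exists then $v_1,\ldots,v_{m+1},w$ is again bare. The same holds at $v_0$.

Thus the nodes on bare geodesics have degree at most $2$ and form a set closed under taking neighbors. If this set were nonempty, $G$ would be a path or a cycle.
\end{proof}

\subsection{Strands and Rungs}
Assume that $D\ge2m$, and fix nodes $x,y$ at distance $D$. The \emph{level} of a node is its distance from $x$. A \emph{strand} is a geodesic $p=(p_0,\ldots,p_D)$ from $x$ to $y$, and $I$ is the set of nodes on strands. A \emph{rung} is an edge between two nodes of $I$ at the same level. By \eqref{eq:F}, for any strand $p$,
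\begin{equation}\label{eq:U}
\text{if $i\ge m$, a path from $p_i$ that climbs one level at each step must follow $p$.}
\end{equation}
So two strands that meet at a level $i\ge m$ agree above it. Symmetrically, two strands that meet at a level $i\le D-m$ agree below it. Hence distinct strands $p,q$ have a \emph{split level} $s$ and a \emph{merge level} $t$, with $p_i\neq q_i$ exactly when $s<i<t$, and
\begin{equation}\label{eq:st}
s\le m-1,\qquad D-t\le m-1 .
\end{equation}
In particular, a node of $I$ with level in $[m,D-m]$ lies on just one strand.

\begin{lemma}[Structure of the Strands]\label{lem:struct}
Suppose $D\ge3m$.
\begin{enumerate}[(a)]
\item Every neighbor of a node in $I\setminus\{x,y\}$ lies in $I$, and every geodesic between nodes of $I$ stays in $I$.
\item The level $i$ of any rung satisfies $D-2m+1\le i\le 2m-1$. The strands through its two ends satisfy $i-s\le m$ and $t-i\le m$.
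\item A node of $I$ with level in $[m,D-m]$ has degree $2$ unless it is on a rung. At least one rung exists.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $p$ be a strand, let $0<i<D$, and let $w\ne p_{i\pm1}$ be a neighbor of $p_i$.

Suppose $m\le i\le D-m$. By \eqref{eq:F}, $w$ is within distance $m$ of both $p_{i-m}$ and $p_{i+m}$, and these two nodes are at distance $2m$. So $w=q_i$ for a strand $q$ that agrees with $p$ at levels at most $i-m$ and at least $i+m$. Thus $p_iw$ is a rung, with $s\ge i-m$ and $t\le i+m$. Now \eqref{eq:st} gives $D-2m+1\le i\le2m-1$.

Suppose $i>D-m$. Again $\dist(p_{i-m},w)\le m$, so $w$ has level at most $i$. If its level were $i$, then \eqref{eq:U} would give $w=p_i$, because $i-m\ge m$. So $w$ has level $i-1$, and therefore lies in $I$. Symmetrically, if $i<m$ then $w$ lies in $I$ and has level $i+1$.

This proves (b) and the first claims of (a) and (c). A geodesic that left $I$ and returned would have to leave at one of $x,y$ and return at the other. That portion of it would be a strand, a contradiction. Finally, if there were no rung, then $p_m,\ldots,p_{2m-1}$ would contradict Lemma \ref{lem:bare}.
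\end{proof}

\begin{corollary}\label{cor:4m}
Every branching graph has $D\le4m-2$.
\end{corollary}
\begin{proof}
If $D\ge3m$, a rung exists, so $D-2m+1\le2m-1$. Otherwise $D\le3m-1\le4m-2$.
\end{proof}

\subsection{Rank Bound}
We now prove the inequalities in Theorem \ref{thm:main}. The examples are given in Section \ref{sec:lower}.

\begin{proof}[Proof of the diameter bound]
By Lemmas \ref{lem:parity} and \ref{lem:indep}, $\gamma>0$ and $m\le r-1$. Assume $D\ge3r-3$, so that $D\ge 3m$. We must show that $r=3$ and $G=X$.

\medskip\noindent\textbf{Step 1: An odd cycle without shortcuts.}
Choose a rung $p_hq_h$ of the highest possible level $h$, where $p,q$ are the strands through its ends. Let $s,t$ be their split and merge levels, and let $k=t-h$. By Lemma \ref{lem:struct}(b), $h>m$, $h-s\le m$ and $1\le k\le m$. The rung closes a cycle of length $2k+1$, whose nodes we index modulo $2k+1$ by
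\[
c_j=p_{h+j},\qquad c_{-1-j}=q_{h+j}\qquad(0\le j\le k).
\]

We claim that distances along this cycle equal distances in $G$. This is clear for two nodes on the same strand. By \eqref{eq:U}, the nodes of $I$ with level at least $h$, together with the edges between consecutive levels, form a tree. A geodesic from $p_{h+j}$ to $q_{h+j'}$ stays in $I$. If it stays in this tree, its length is $2k-j-j'$. If not, then by the choice of $h$ it uses an edge with both ends at level at most $h$, so its length is at least $j+j'+1$. These are the lengths of the two arcs of the cycle, which proves the claim.

We also have
\begin{equation}\label{eq:gate}
\dist(p_{h-n},c_j)=n+|j|\qquad\text{for } 0\le n\le h-m,\ |j|\le k.
\end{equation}
For $j\ge0$ both nodes are on $p$. For $j<0$ the path through the rung has length $n+|j|$. A shorter path would climb at every step, which \eqref{eq:U} forbids.

\medskip\noindent\textbf{Step 2: Counting dimensions.}
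Let $\bv z_j=\phi(p_{h+j})-\phi(q_{h+j})$ for $0\le j<k$, and let $\rho$ be the dimension of their span. With $n=\lceil k/2\rceil$, the arc $c_{-n},\ldots,c_{n-1}$ has length $2n-1\le k\le m$. It is therefore a geodesic with independent vectors, and so $\bv z_0,\ldots,\bv z_{n-1}$ are independent. Hence $k\le2\rho$.

A node common to $p$ and $q$ is equidistant from $p_{h+j}$ and $q_{h+j}$. So every $\bv z_j$ is orthogonal to $\phi(p_0),\ldots,\phi(p_s)$ and to $\phi(p_t),\ldots,\phi(p_D)$. Each of these two lists is independent, by \eqref{eq:st} and Lemma \ref{lem:indep}. Thus $s$ and $D-t$ are both at most $r-1-\rho$, and
\[
D=s+(h-s)+k+(D-t)\le 2(r-1-\rho)+m+2\rho\le3r-3 .
\]
We assumed $D\ge3r-3$, so equality holds throughout:
\begin{equation}\label{eq:equal}
r=m+1,\qquad D=3m,\qquad k=2\rho,\qquad s=D-t=h-m=m-\rho .
\end{equation}

\medskip\noindent\textbf{Step 3: The cycle is a pentagon.}
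The Gram matrix $\bv C$ of the cycle is a symmetric circulant. For $\omega=1,\ldots,k$, let $\nu_\omega$ be its eigenvalue at frequencies $\pm\omega$. The span of the $\bv z_j$ is the image, under $\xi\mapsto\sum_j\xi(j)\phi(c_j)$, of the functions satisfying $\xi(-1-j)=-\xi(j)$. These functions have the basis $\sin\big(2\pi\omega(j+\frac12)/(2k+1)\big)$, $\omega=1,\ldots,k$, which consists of orthogonal eigenvectors of $\bv C$. Hence $\rho$ is the number of $\omega$ with $\nu_\omega\ne0$.

Suppose $\rho\ge2$. Since $2\rho=k\le m$, we have $h-m=m-\rho\ge2$. By \eqref{eq:gate}, the functions
\[
f_n(j)=\ip{\phi(p_{h-n})}{\phi(c_j)}=a_{n+|j|}\qquad(|j|\le k,\ n=0,1,2)
\]
lie in the column space of $\bv C$. That space is closed under cyclic shifts, so it contains
\[
F(j)=f_2(j)-f_1(j+1)-f_1(j-1)+f_0(j)=
\begin{cases}
\gamma & j=0,\\
0 & 0<|j|<k,\\
a_{k+2}-a_{k+1} & j=\pm k.
\end{cases}
\]
If $\nu_\omega=0$, the Fourier coefficient of $F$ at $\omega$ must vanish:
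\[
\gamma+2(a_{k+2}-a_{k+1})\cos\frac{2\pi\omega k}{2k+1}=0 .
\]
These $k$ cosines are distinct, because $k$ is coprime to $2k+1$. As $\gamma\ne0$, at most one $\omega$ satisfies the equation. So $\rho\ge k-1=2\rho-1$, a contradiction. Therefore $\rho=1$ and $k=2$.

\medskip\noindent\textbf{Step 4: The rank is three.}
By \eqref{eq:equal}, $s=m-1$, $h=2m-1$ and $t=2m+1$. Also $\bv z_0\neq\bv 0$ and $\bv z_1=\theta\bv z_0$ for some $\theta\in\R$. Write $g_n=a_n-a_{n+1}$, so that $g_0>0$ by \eqref{eq:gamma}. For $0\le n\le m-1$, equation \eqref{eq:gate} gives
\[
\ip{\phi(p_{h-n})}{\bv z_0}=g_n,\qquad \ip{\phi(p_{h-n})}{\bv z_1}=g_{n+1}.
\]
Hence $g_n=\theta^ng_0$ for $n\le m$. The distances in the pentagon give
\[
\ip{\phi(p_{2m})}{\bv z_0}=g_1,\qquad\ip{\phi(p_{2m})}{\bv z_1}=g_0+g_1 .
\]
So $\theta^2=\theta+1$, and in particular $|\theta|\notin\{0,1\}$.

The hyperplane $\bv z_0^\perp$ has dimension $m$. It is therefore spanned by $\phi(p_0),\ldots,\phi(p_{m-1})$, and also by $\phi(p_{3m}),\ldots,\phi(p_{2m+1})$. The geodesics $p_0,\ldots,p_m$ and $p_{3m},\ldots,p_{2m}$ have the same Gram matrix, so $\phi(p_m)$ and $\phi(p_{2m})$ are equally far from this hyperplane. This says that $|g_{m-1}|=|g_1|$, which forces $m=2$. Thus $r=3$ and $D=6$.

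\medskip\noindent\textbf{Step 5: The graph is $X$.}
Now $s=1$, $h=3$ and $t=5$, so $p$, $q$ and the rung form a copy of $X$. By Lemma \ref{lem:struct}, all rungs have level $3$, and $p_2,q_2$ have degree $2$. Suppose $x$ has a neighbor $w\ne p_1$. Then $w$ is not adjacent to $p_1$, since that edge would be a rung of level $1$. It is not adjacent to $p_3$ or $q_3$ either. So $w$ is at distance $3$ from both $p_2$ and $q_2$, and $w,x,p_1;p_2,q_2$ is a fork of length $2=m$, which is impossible. Hence $x$ is a leaf, and likewise $y$. By Lemma \ref{lem:struct}(a), $I$ contains every node.

Every strand now begins with $p_0,p_1$ and is determined by its node $u$ at level $2$. The vector $\phi(u)\in\R^3$ has a prescribed norm and prescribed inner products with the independent vectors $\phi(p_0),\phi(p_1)$. This leaves at most two choices. Distinct nodes $u$ are within distance $2$ of each other, so they have distinct vectors. Thus $p$ and $q$ are the only strands. Every edge is a rung or lies on a strand, so $G=X$.
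\end{proof}

\begin{proof}[Proof that $d\le2^{7r}$]
We use the polynomial method for sets with few distances \cite{DGS77}. Corollary \ref{cor:4m} and $D\ge3$ give $m\ge2$, and Lemma \ref{lem:indep} gives $a_\ell\ne a_0$ for $1\le\ell\le m$. Let $B$ be a ball of radius $\lfloor m/2\rfloor$. For $u\in B$, the polynomial $\prod_{\ell=1}^m(\ip{\phi(u)}{\cdot}-a_\ell)$ is nonzero at $\phi(u)$ and vanishes at $\phi(v)$ for all other $v\in B$. These polynomials are thus independent, and $|B|\le\binom{r+m}{m}\le2^{2r-1}$.

Since $m\le3\lfloor m/2\rfloor$, a ball of radius $m$ has at most $2^{6r-3}$ nodes. By \eqref{eq:F}, the spheres around its center do not grow after radius $m$. Hence $d\le(D-m+1)2^{6r-3}\le 3r\cdot2^{6r-3}\le2^{7r}$.
\end{proof}

\subsection{Near Low-Rank Matrices}
Lemma \ref{lem:indep} bounds a determinant from below. After passing to increments, we have an upper bound of the same order on the average eigenvalue, and so many eigenvalues must be large.

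\begin{proof}[Proof of Theorem \ref{thm:robust}]
By Lemma \ref{lem:parity} it suffices to prove the eigenvalue bound, and we may assume $\gamma>0$. Let $b=m-1$. Corollary \ref{cor:4m} gives $b\ge(D-2)/4\ge2r$. Take a geodesic $v_0,\ldots,v_m$, and let $\bv Y$ be the Gram matrix of the $b$ vectors $\phi(v_{j+2})-\phi(v_j)$. Each has squared norm $2\gamma$. By Lemma \ref{lem:indep}, each has squared distance at least $\gamma/8$ from the span of the earlier ones.

So the eigenvalues $\mu_1\ge\cdots\ge\mu_b$ of $\bv Y/(2\gamma)$ have sum $b$ and product at least $16^{-b}$. By the AM--GM inequality, $\mu_1\cdots\mu_r\le(b/r)^r\le e^{b/e}\le(3/2)^b$. Therefore
\[
\mu_{r+1}\ge24^{-b/(b-r)}\ge 1/576 .
\]
Finally, $\bv Y=\bv B\bS\bv B^T$, where $\bv B$ is a difference of two row selection matrices and so $\|\bv B\|_2\le2$. This gives $\lambda_{r+1}(\bS)\ge\lambda_{r+1}(\bv Y)/4\ge\gamma/1152$.
\end{proof}

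\begin{remark}\label{rem:power}
Some power of $D$ is needed in Theorem \ref{thm:robust}. Take a path of length $D=2L$, with $L$ even, and attach a leaf to its midpoint. Let $\bv M_{u,v}=\cos(\pi\dist(u,v)/L)$. Treating the leaf as a copy of the midpoint gives a positive semidefinite matrix of rank $2$ within spectral distance $\eta=\pi\sqrt{2L+1}/L$ of $\bv M$. So $\bS=\bv M+\eta\bv I$ is a shortest path covariance matrix with $\lambda_3(\bS)\le2\eta=O(D^{-1/2})$. Yet $a_0-a_L\ge2$, so $\|\bS-\bv P\|_{\max}\ge1$ for every parity matrix $\bv P$.
\end{remark}

\subsection{Sample Complexity Bound}
\begin{corollary}\label{cor:est}
On any branching graph, a shortest path covariance matrix known to have rank at most $r$ can be estimated with ESC $O(\sqrt r)$ and VSC $O(r^2\log(r/\delta)/\epsilon^2)$. If $D>3r-3$, then ESC $2$ and VSC $O(\log(1/\delta)/\epsilon^2)$ suffice. For $\epsilon<1/5$, there are branching graphs that require ESC $\Omega(\sqrt r)$.
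\end{corollary}
\begin{proof}
If $D\le3r-3$, apply Fact \ref{fact:mm}. Otherwise $\bS$ is a parity matrix by Theorem \ref{thm:main}, so $\|\bS\|_2\ge\operatorname{tr}(\bS)/2=da_0/2$. Read two adjacent entries. By Bernstein's inequality, $O(\log(1/\delta)/\epsilon^2)$ samples give empirical estimates $\tilde a_0,\tilde a_1$ within $\epsilon a_0/2$ of $a_0,a_1$ with probability $1-\delta$. Setting $\tilde a_\ell=\tilde a_{\ell\bmod2}$ gives spectral error at most $d\epsilon a_0/2\le\epsilon\|\bS\|_2$.

For the last claim, take a tree with $r\ge5$ nodes and diameter $r-2$. Suppose no two entries read are at distance $\ell$, where $1\le\ell\le r-2$, and let $\bv A$ be the $0/1$ matrix of pairs at distance $\ell$. Then $\bv I$ and $\bv I+\bv A/(2\|\bv A\|_2)$ give identically distributed observations, and no output is accurate for both. So the entries read must realize all $r-2$ nonzero distances.
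\end{proof}

\section{Lower Bound}\label{sec:lower}
We now show that the diameter bound cannot be improved, which completes Theorem \ref{thm:main}. Let $\psi_N(\ell)$ be the distance from $\ell$ to the nearest multiple of $2N$. If we flip $N$ bits one at a time in cyclic order, then words that are $\ell$ steps apart have Hamming distance $\psi_N(\ell)$.

\begin{proposition}[Ladder with Two Tails]
For every $r\ge3$, some branching graph of diameter $3r-4$ carries a shortest path covariance matrix of rank $r$.
\end{proposition}
\begin{proof}
Let $N=r-1$. Take two paths $p_0,\ldots,p_{3N-1}$ and $q_0,\ldots,q_{3N-1}$. Join $p_i$ to $q_i$ by an edge for $N\le i\le2N-1$, and identify $p_i$ with $q_i$ for all other $i$. Distances along each path are $|i-j|$, and $\dist(p_i,q_j)=|i-j|+1$ when $i,j\in[N,2N-1]$. The diameter is $3N-1=3r-4$.

Label the nodes by words with coordinates $0,\ldots,N-1$. Give $p_0$ the zero word, and obtain the word of $p_i$ from that of $p_{i-1}$ by flipping bit $i\bmod N$. Coordinate $0$ of $p_i$ equals $1$ exactly when $N\le i\le2N-1$. For these $i$, obtain the word of $q_i$ by changing that $1$ to a third symbol $2$. Along either path, Hamming distances are $\psi_N(|i-j|)$. For $i,j\in[N,2N-1]$, the words of $p_i$ and $q_j$ differ in $|i-j|+1\le N$ places. So any two nodes $u,v$ have Hamming distance $\psi_N(\dist(u,v))$.

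Map the three symbols of coordinate $0$ to the vertices of a unit equilateral triangle centered at the origin, and map every other bit to $\pm\frac12$. The resulting vectors span $\R^{N+1}$ and have equal norms, and their squared distances are the Hamming distances. Their Gram matrix has rank $r$ and entries $a_\ell=a_0-\psi_N(\ell)/2$.
\end{proof}

\begin{proposition}[The Exception]
The graph $X$ carries a shortest path covariance matrix of rank $3$.
\end{proposition}
\begin{proof}
Name the nodes as in Step 5 and let $\tau=(1+\sqrt5)/2$. We use ten vertices of a regular dodecahedron, with the upper sign going to the first node of each pair:
\begin{align*}
p_0,p_6&\mapsto(\pm\tau,0,-1/\tau), & p_1,p_5&\mapsto(\pm\tau,0,1/\tau), & p_3,q_3&\mapsto(0,\pm1/\tau,\tau),\\
p_2,q_2&\mapsto(1,\pm1,1), & p_4,q_4&\mapsto(-1,\pm1,1).
\end{align*}
Using $\tau-1/\tau=1$ and $\tau+1/\tau=\sqrt5$, the inner products at distances $0,\ldots,6$ in $X$ are $3,\sqrt5,1,-1,-\sqrt5,-3,-\sqrt5$.
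\end{proof}

\subsection{Trees and Bipartite Graphs}
Both examples above rely on rungs, which a bipartite graph cannot have.

\begin{proof}[Proof of Theorem \ref{thm:bip}]
\textbf{Trees.} A geodesic of length $D$ in a branching tree has an interior node of degree at least $3$. This gives a fork of length at least $D/2$, so $r\ge m+1\ge D/2+2$.

For equality, take a path $p_0,\ldots,p_{2r-4}$ with a leaf attached at $p_{r-2}$. Color $p_i$ by $i\bmod r$, and give the leaf a new color. The leaf is within distance $r-1$ of every node, so two nodes share a color exactly when $r$ divides their distance. Map the $r+1$ colors to the vertices of a centered regular simplex in $\R^r$.

\medskip\noindent\textbf{Bipartite graphs.} Suppose $D\ge2r$, so that $D\ge2m+2$, and consider the strands between $x$ and $y$. A node of $I\setminus\{x,y\}$ at level $i\ge m$ has just one neighbor at level $i+1$, which lies in $I$. Its other neighbors have level $i-1$, so they also lie in $I$. The symmetric statement holds for $i\le D-m$. Thus the conclusion of Lemma \ref{lem:struct}(a) holds. By Lemma \ref{lem:bare}, there is more than one strand.

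Over all pairs of distinct strands, consider the merge level and $D$ minus the split level, and let $t$ be the least of these numbers. Exchanging $x$ and $y$ if needed, $t$ is the merge level of some strands $p,q$. Let $\ell=2t-D$, which is positive by \eqref{eq:st}. In $I$, a node with two lower neighbors has level at least $t$, and a node with two higher neighbors has level at most $D-t$. This has two consequences. First, the $\ell-1$ nodes of $p$ strictly between these levels have degree $2$, so $\ell\le m$ by Lemma \ref{lem:bare}. Second, every cycle in $I$ has length at least $2\ell$, so every path in $I$ of length at most $\ell$ is a geodesic.

With $n=\lfloor\ell/2\rfloor$, the path $p_{t-n},\ldots,p_t,q_{t-1},\ldots,q_{t-n}$ therefore has independent vectors. So the $n$ differences $\phi(p_{t-j})-\phi(q_{t-j})$, $1\le j\le n$, are independent. They are orthogonal to $\phi(p_t),\ldots,\phi(p_D)$, which are independent by \eqref{eq:st} and Lemma \ref{lem:indep}. Hence
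\[
r\ge n+D-t+1=\lfloor D/2\rfloor+1>r,
\]
a contradiction.

For equality, let $N=r+1\ge5$ be odd. Take two paths $p_0,\ldots,p_{2N-3}$ and $q_0,\ldots,q_{2N-3}$, and identify $p_i$ with $q_i$ except for $i\in\{N-2,N-1\}$. This is a hexagon with two tails, and its diameter is $2N-3=2r-1$. Map $p_0$ to $(-1,1,-1,\ldots,-1)\in\R^N$. Obtain the vector of $p_i$ from that of $p_{i-1}$ by negating the coordinate in $\{1,\ldots,N\}$ congruent to $i$ modulo $N$. Obtain the vector of $q_i$ from that of $p_i$ by exchanging coordinates $N-2$ and $N$. This exchange has no effect unless $i\in\{N-2,N-1\}$.

Hamming distances equal $\psi_N(\dist(u,v))$ along each path. They also do so for the four remaining pairs, whose distances are $2$ and $3$. The coordinates at $p_i$ and at $q_i$ sum to $(-1)^{i+1}$. Projecting onto $\bv 1^\perp$ thus gives inner products $a_j=N-2\psi_N(j)-(-1)^j/N$. Every coordinate is flipped along some edge, so the rank is $N-1=r$.
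\end{proof}

\section{Conclusion and Future Work}
We have found the exact tradeoff between the rank of a shortest path covariance matrix and the diameter of its graph. Apart from parity matrices, rank much smaller than the diameter occurs only in the Toeplitz and circulant cases. Several questions remain.
\begin{enumerate}
\item Our extremal graphs have long tails of degree $2$. Does minimum degree $3$ force $D\le(1+o(1))r$? Is the ladder with two tails the only graph with $D=3r-4$ when $r$ is large?
\item The largest branching graph with a non-parity matrix of rank $r$ has between $2^r$ and $2^{7r}$ nodes. Is the correct answer $2^{(1+o(1))r}$?
\item By Remark \ref{rem:power}, the best power of $D$ in Theorem \ref{thm:robust} lies between $1/2$ and $2$. Finding it would show how much independent noise must be added to a smooth covariance model to make it valid on a network.
\end{enumerate}

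\begin{thebibliography}{ELMM20}
\bibitem[AMR20]{AMR20} E.~Anderes, J.~M{\o}ller, and J.~G. Rasmussen. Isotropic covariance functions on graphs and their edges. \emph{Annals of Statistics}, 48, 2020. arXiv:1710.01295.
\bibitem[CDKP13]{CDKP13} M.~C\'amara, E.~R. van Dam, J.~H. Koolen, and J.~Park. Geometric aspects of 2-walk-regular graphs. \emph{Linear Algebra and its Applications}, 439:2692--2710, 2013.
\bibitem[DGMP22]{DGMP22} E.~Dratman, L.~N. Grippo, V.~Moyano, and A.~Pastine. On the rank of the distance matrix of graphs. arXiv:2203.02455, 2022.
\bibitem[DGS77]{DGS77} P.~Delsarte, J.~M. Goethals, and J.~J. Seidel. Spherical codes and designs. \emph{Geometriae Dedicata}, 6:363--388, 1977.
\bibitem[DKT16]{DKT16} E.~R. van Dam, J.~H. Koolen, and H.~Tanaka. Distance-regular graphs. \emph{Electronic Journal of Combinatorics}, DS22, 2016. arXiv:1410.6294.
\bibitem[ELMM20]{ELMM20} Y.~C. Eldar, J.~Li, C.~Musco, and C.~Musco. Sample efficient Toeplitz covariance estimation. In \emph{SODA}, 2020. arXiv:1905.05643.
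\bibitem[God88]{God88} C.~D. Godsil. Bounding the diameter of distance-regular graphs. \emph{Combinatorica}, 8(4):333--343, 1988.
\bibitem[HK02]{HK02} A.~Hiraki and J.~H. Koolen. An improvement of the Godsil bound. \emph{Annals of Combinatorics}, 6, 2002.
\bibitem[LLMM20]{LLMM20} H.~Lawrence, J.~Li, C.~Musco, and C.~Musco. Low-rank Toeplitz matrix estimation via random ultra-sparse rulers. In \emph{ICASSP}, 2020. arXiv:1911.08015.
\bibitem[MM20]{MM20} R.~K. Maity and C.~Musco. Estimation of shortest path covariance matrices. arXiv:2011.09986, 2020.
\bibitem[Ola88]{Ola88} S.~Olariu. Paw-free graphs. \emph{Information Processing Letters}, 28:53--54, 1988.
\bibitem[Ter82]{Ter82} P.~Terwilliger. Eigenvalue multiplicities of highly symmetric graphs. \emph{Discrete Mathematics}, 41, 1982.
\end{thebibliography}

\end{document}
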